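\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Repair}{\operatorname{Repair}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Reconciling Models for Downstream Decisions\\ by Averaging and Repair}
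\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two predictive models can be equally accurate and still recommend different actions. The main theorem of Du, Ngo and Wu (2024) states that any pair of models can be reconciled in a bounded number of time-steps, so that Brier scores fall, no loss in a given family rises by much, and best responses nearly agree. We give a short proof of all these guarantees, with the same constants and without calibration. The less accurate model is replaced by the average of the two and is then repaired: any excess decision loss gives a direction in which its Brier score falls. The analysis consists of one expanded square, the parallelogram law and Markov's inequality. Our procedure differs from their algorithm, ReDCal, and some change is necessary: a two-point example with two loss functions shows that the stated loss guarantee is false for ReDCal. We also prove the full theorem for ReDCal with our repair step in place of its calibration subroutine, and for the unmodified algorithm when there is one loss.
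\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction is often made so that someone can act on it. Suppose that a clinic holds two risk models of about the same accuracy, and that several of its departments use these models, each with its own costs for a wrong decision. If the models recommend different treatments for many patients, accuracy gives the clinic no reason to prefer either one. This is an instance of \emph{model multiplicity} \cite{breiman,marx}. The clinic would like to revise the models until they agree, without making either less accurate and without harming any department.

Du, Ngo and Wu \cite{du} formalize this problem and propose the algorithm ReDCal. Their main theorem \cite[Theorem~3.2]{du} makes four guarantees, on the number of time-steps, the Brier scores, the downstream losses and the remaining disagreement.\footnote{All references to statements and algorithms of \cite{du} are to the arXiv version of May 2024.} Their proof shows that a large disagreement event falsifies one of the models, and that patching this model on the event lowers its Brier score. It then recalibrates the model on its best-response events, turns calibration into loss estimates action by action, and adds up the errors over time.

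We reach the same four guarantees without any of these steps. Two observations suffice. First, if two models are far apart, their average is more accurate than the worse of them, so there is no event to find and no model to falsify. Second, if a revised model makes worse decisions than the original, then the difference between their loss vectors is a descent direction for the Brier score. The loss guarantee can therefore be made the stopping rule of a loop, and all that needs proof is that the loop stops.

\paragraph{Overview of Paper.} Our results are as follows.
\begin{itemize}
\item In Section~\ref{sec:prelim}, we set up the problem and show that the loss guarantee of \cite[Theorem~3.2]{du} fails for ReDCal with two loss functions. That theorem therefore cannot be proved as printed. We keep its hypotheses and conclusions and change the algorithm.
\item In Section~\ref{sec:procedure}, we obtain all four guarantees, for every finite family of losses, by averaging and repair (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}.
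\item In Section~\ref{sec:redcal}, we return to ReDCal. Changing one line makes the theorem true for it. With no change, three guarantees always hold, and the loss guarantee holds for a single loss.
\item In Section~\ref{sec:sample}, we show that our procedure can be run on a sample of polynomial size.
\end{itemize}

\subsection{Related Work}

\paragraph{Model multiplicity.}
Reconciliation by patching on disagreement regions is due to Roth, Tolbert and Weinstein \cite{roth}. It was carried over to downstream decisions in \cite{du}, whose formulation we use, and to sets of many models in \cite{haghighat}. The identity behind our averaging step is the two-model case of the ambiguity decomposition of Krogh and Vedelsby \cite{krogh}. Eaton et al.\ \cite{eaton} use it to bound the squared distance between independently trained models, and the idea of deriving agreement from the midpoint should be credited to them. In their work the midpoint is a device of the analysis. Here it is the update, so its effect on decisions has to be controlled.

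\paragraph{Calibration and outcome indistinguishability.}
Squared error is the standard potential function for multi-calibration \cite{hebert} and for decision calibration \cite{zhao}, the subroutine of ReDCal. The direction of our repair step is the distinguisher in the loss outcome indistinguishability framework of Gopalan et al.\ \cite{gopalan}, who observe that a predictor whose decisions lose to a competitor must fail this test. The step also has the form of the structured perceptron update \cite{collins}. Taking the decisions of the old model as the competitor appears in \cite[Proposition~5.6]{harm}.

The closest algorithm is the black-box ensembling method of Globus-Harris et al.\ \cite{globus}. It makes one model competitive with given policies by removing its bias on the level sets of those policies and of its own, and then deduces the payoff bound from unbiasedness. Our repair step tests the loss itself and establishes no unbiasedness property. Our contribution is to see that these known ideas give the guarantees of \cite{du} directly, with the same constants. To our knowledge, the counterexample is also new.

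\section{Problem Formulation}
\label{sec:prelim}

\paragraph{Notation.}
Features and labels $(x,y)\in\cX\times\cY$, with $\cY\subset[0,1]^d$, are drawn from a distribution $\cD$. Expectations are over $\cD$, and $\mu(E)$ is the probability that $x\in E$. For a random vector $u$, let $\norm{u}_\cD^2=\E\norm{u}_2^2$. A predictor, or model, is a measurable map $f:\cX\to[0,1]^d$. We write $f_1,f_2$ for the input models and $g_1,g_2$ for their updated versions.

\subsection{Model Evaluation}

\begin{definition}[Brier Score]
The Brier score of $f$ is $B(f)=\norm{y-f}_\cD^2=\E\norm{y-f(x)}_2^2$.
\end{definition}

The map $\proj$ clips each coordinate of a vector to $[0,1]$. It never increases the distance to a label, so it never increases the Brier score.

\subsection{Downstream Decision-Making Tasks and Loss Functions}

There are $K$ actions and a finite family $\cL$ of linear losses $\ell(y,a)=\langle y,\ell_a\rangle$, where $\ell_a\in[0,1]^d$. In particular, $\norm{\ell_a-\ell_b}_2^2\le d$ for all actions $a,b$.

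\begin{definition}[Best Response and Decision Loss]
For $p\in[0,1]^d$, let $\pi_\ell(p)$ be an action $a$ that minimizes $\langle p,\ell_a\rangle$, with ties broken by a fixed rule. The decision loss of $f$ is $L_\ell(f)=\E[\ell(y,\pi_\ell(f(x)))]$.
\end{definition}

\begin{definition}[Disagreement Event \cite{du}]
Fix models $g_1,g_2$ and a margin $\alpha>0$. For a loss $\ell$ and actions $a_1\ne a_2$, the event $E_{\ell,a_1,a_2}$ consists of the $x$ such that $\pi_\ell(g_1(x))=a_1$, $\pi_\ell(g_2(x))=a_2$, and at least one of $\langle g_1(x),\ell_{a_2}-\ell_{a_1}\rangle$ and $\langle g_2(x),\ell_{a_1}-\ell_{a_2}\rangle$ exceeds $\alpha$.
\end{definition}

Both inner products are nonnegative, since $a_1$ and $a_2$ are best responses. Adding them gives
\begin{equation}
\label{eq:margin}
\langle g_1(x)-g_2(x),\ \ell_{a_2}-\ell_{a_1}\rangle>\alpha\qquad\text{for all }x\in E_{\ell,a_1,a_2}.
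\end{equation}

\subsection{Limitations of Prior Work}
\label{sec:limitation}

This subsection explains why the algorithm has to change. The proof of Theorem~\ref{thm:main} does not use it.

To \emph{patch} a model $g$ on a set $F$ is to replace it by $\proj(g+\phi\one_F)$, where $\phi=\E[y-g(x)\mid F]$. ReDCal \cite[Algorithm~2]{du} has parameters $\alpha,\eta,\beta>0$ and starts from $(g_1,g_2)=(f_1,f_2)$. As long as some disagreement event has mass at least $\eta$, it performs a time-step with two stages.
\begin{itemize}
\item[(R1)] Take a disagreement event $E=E_{\ell,a_1,a_2}$ of largest mass, and let $\phi_j=\E[y-g_j(x)\mid E]$. Choose $i$ to maximize $|\langle\phi_i,\ell_{a_2}-\ell_{a_1}\rangle|$, and patch $g_i$ on $E$.
\item[(R2)] (Decision calibration.) While some set $F=\{x\in E:\pi_{\ell'}(g_i(x))=a\}$, with $\ell'\in\cL$ and $a$ an action, has $\norm{\E[(y-g_i(x))\one_F]}_2>\beta$, patch $g_i$ on the set for which this norm is largest.\footnote{In \cite[Algorithm~1]{du}, the event $E$ appears in the loop condition but not in the update. We follow the accompanying text and proof, which confine the update to $E$. In our counterexample $E=\cX$, so the two readings coincide.}
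\end{itemize}
The third guarantee of \cite[Theorem~3.2]{du} is that $L_\ell(g_i)-L_\ell(f_i)\le T_i\beta\sqrt d K$ for every $\ell\in\cL$, where $T_i$ is the number of time-steps that update model $i$.

\begin{theorem}
\label{thm:counter}
There is an instance with $d=K=|\cL|=2$ and $\alpha=0.1$ on which, for all $\eta\in(0,1]$ and $\beta>0$, ReDCal stops with $T_1=1$ and $L_\ell(g_1)-L_\ell(f_1)=0.05$ for some $\ell\in\cL$. This exceeds $T_1\beta\sqrt dK$ whenever $\beta\le0.01$.
\end{theorem}

\begin{proof}
Let $x$ be uniform on $\cX=\{1,2\}$, with label $(1,0)$ at $x=1$ and $(0,1)$ at $x=2$. We write $p$ for the prediction $(1-p,p)$. For actions $\{0,1\}$, define the loss $\ell^\theta$ by $\ell^\theta_0=(0,1-\theta)$ and $\ell^\theta_1=(\theta,0)$. Then $\langle(1-p,p),\ell^\theta_0-\ell^\theta_1\rangle=p-\theta$, so the best response is $1$ for $p>\theta$ and $0$ for $p<\theta$. Take
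\[
\cL=\{\ell^{0.1},\ell^{0.3}\},\qquad f_1(1)=0,\quad f_1(2)=0.2,\qquad f_2(1)=f_2(2)=0.5.
\]
Under $\ell^{0.3}$, the model $f_1$ plays $0$ at both points, and $f_2$ plays $1$ at both with margin $0.2>\alpha$. Under $\ell^{0.1}$, their actions differ only at $x=1$. So (R1) selects $E=\cX$. Here $\phi_1=(-0.4,0.4)$ and $\phi_2=0$, so it patches the first model, which becomes
\[
g_1(1)=0.4,\qquad g_1(2)=0.6.
\]
Both models now play $1$ everywhere under both losses. The only nonempty set in (R2) is $\cX$, on which $g_1$ has mean residual zero, so (R2) does nothing. No disagreement is left and ReDCal stops. Under $\ell^{0.1}$, the model $f_1$ had loss $0$ at both points, whereas $g_1$ has loss $0.1$ at $x=1$ and $0$ at $x=2$.
\end{proof}

The gap is in \cite[Lemma~B.3]{du}, whose proof treats the old best response as constant on $E$. This is true for the loss that defines $E$, but need not be true for the other losses in $\cL$.

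\section{Reconcile for Decision Making}
\label{sec:reconcile}

Fix a margin $\alpha>0$, a disagreement mass $\eta>0$ and a tolerance $\beta>0$, and put
\[
\gamma=\frac{\alpha^2\eta}{4d},\qquad \eps=\beta\sqrt d\,K.
\]
The form of $\eps$ serves only to match the constants of \cite{du}. The argument works for any $\eps>0$.

\subsection{The Reconcile Procedure}
\label{sec:procedure}

While the two models are far apart, Algorithm~\ref{alg:main} replaces the less accurate one by their average. The average may make worse decisions than the input model did, and Algorithm~\ref{alg:repair} corrects this. It moves each prediction in the direction that makes the current action look more costly relative to the original action. As in \cite[Theorem~3.2]{du}, a \emph{time-step} is one pass through the outer loop, including the call to the subroutine.

\begin{algorithm}[ht]
\caption{$\Repair(g,f)$}
\label{alg:repair}
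\begin{algorithmic}[1]
\REQUIRE current model $g$, reference model $f$
\WHILE{$L_\ell(g)>L_\ell(f)+\eps$ for some $\ell\in\cL$}
\STATE For such an $\ell$, let $v(x)=\ell_{\pi_\ell(g(x))}-\ell_{\pi_\ell(f(x))}$.
\STATE $g\leftarrow\proj\big(g+\tfrac{\eps}{d}\,v\big)$.
\ENDWHILE
\ENSURE $g$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Average and Repair}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $f_1,f_2,\cL,\alpha,\eta,\beta$
\STATE $(g_1,g_2)\leftarrow(f_1,f_2)$.
\WHILE{$\norm{g_1-g_2}_\cD^2\ge4\gamma$}
\STATE Choose $i\in\{1,2\}$ to maximize $B(g_i)$.
\STATE $g_i\leftarrow\Repair\big(\tfrac12(g_1+g_2),\,f_i\big)$.
\ENDWHILE
\ENSURE $g_1,g_2$
\end{algorithmic}
\end{algorithm}

The next theorem has the hypotheses and the four conclusions of \cite[Theorem~3.2]{du}. It is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let the models $f_1,f_2:\cX\to[0,1]^d$, the distribution $\cD$, the loss family $\cL$ and the parameters $\alpha,\eta,\beta>0$ be arbitrary. Then Algorithm~\ref{alg:main} halts. If $T_i$ of its time-steps update model $i$, its output $(g_1,g_2)$ has the following properties.
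\begin{enumerate}
\item Time-steps: $\displaystyle T_1+T_2\le\frac{4d\,(B(f_1)+B(f_2))}{\alpha^2\eta}$.
\item Accuracy: $\displaystyle B(g_i)\le B(f_i)-T_i\cdot\frac{\alpha^2\eta}{4d}$ for $i\in\{1,2\}$.
\item Decision loss: $L_\ell(g_i)-L_\ell(f_i)\le T_i\,\beta\sqrt d\,K$ for $i\in\{1,2\}$ and all $\ell\in\cL$.
\item Agreement: $\mu(E_{\ell,a_1,a_2})<\eta$ for all $\ell\in\cL$ and all $a_1\ne a_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof gives more than is stated. In item~3, the increase is at most $\beta\sqrt dK$, however large $T_i$ is. In item~4, the predictions themselves are within $\alpha/\sqrt d$ of each other outside one set of mass less than $\eta$, and this set contains all the disagreement events at once.

The subroutine also has a better step bound than the one it replaces. By Lemma~\ref{lem:repair}, a whole run makes at most $(B(f_1)+B(f_2))/(\beta K)^2$ repair steps. The corresponding bound on the patches in (R2) is $(B(f_1)+B(f_2))/\beta^2$.
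\end{remark}

\subsection{Guarantees for ReDCal}
\label{sec:redcal}

Repair does not depend on how its input was produced. It can therefore be used inside ReDCal, with the loop condition, the choice of event and the first patch left as they are.

\begin{theorem}
\label{thm:redcal}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(a)] If (R2) is replaced by, or followed by, $g_i\leftarrow\Repair(g_i,f_i)$, then ReDCal halts and satisfies items 1--4.
\item[(b)] Unmodified ReDCal halts and satisfies items 1, 2 and 4. If $|\cL|=1$, it also satisfies item~3.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:redcal}. By Theorem~\ref{thm:counter}, the restriction in (b) cannot be relaxed even to $|\cL|=2$.

\subsection{Finite Sample Analysis}
\label{sec:sample}

The data only tell Algorithm~\ref{alg:main} which update to make next, and never supply a real-valued coefficient. So its possible outputs can be counted directly, without the rounding grid of \cite[Appendix~C]{du}. This gives the following complement to Theorem~\ref{thm:main}, proved in Appendix~\ref{app:sample}. We do not claim the sample size stated in \cite[Theorem~3.4]{du}.

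\begin{theorem}
\label{thm:sample}
Let $\delta\in(0,1)$, $N=\lceil 2d/\min\{\gamma,\eps^2/d\}\rceil$ and $\tau=\min\{\gamma/4,\eps/2\}$. Run Algorithm~\ref{alg:main} on the empirical distribution of
\[
n\ge\frac{d^2}{2\tau^2}\Big(N\ln(|\cL|+3)+\ln\frac{4|\cL|+6}{\delta}\Big)
\]
i.i.d.\ samples from $\cD$, drawn independently of $f_1,f_2$. It makes at most $N$ averaging and repair steps in total. With probability at least $1-\delta$, its output satisfies, on $\cD$ and for all $i$, $\ell\in\cL$ and $a_1\neq a_2$,
\[
B(g_i)\le B(f_i)-T_i\gamma/2,\qquad L_\ell(g_i)-L_\ell(f_i)\le2\eps\min\{T_i,1\},\qquad \mu(E_{\ell,a_1,a_2})<2\eta.
\]
\end{theorem}

\section{Conclusion}

Reconciling two models for downstream decisions does not require calibrating them. Distance between the models and excess decision loss each give an explicit way to lower a Brier score, and a Brier score cannot fall below zero. This yields the four guarantees of \cite{du} for every finite family of linear losses. ReDCal itself can violate the loss guarantee when there are several losses, and the repair step restores it.

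\begin{thebibliography}{99}

\bibitem{breiman} L.~Breiman. Statistical modeling: The two cultures. \emph{Statistical Science}, 16(3):199--231, 2001.

\bibitem{collins} M.~Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In \emph{EMNLP}, 2002.

\bibitem{harm} \emph{The Do-No-Harm Contract: Towards Modular Updating in Machine Learning Pipelines}. Preprint, arXiv:2612.42330.

\bibitem{du} A.~Y.~Du, D.~Ngo and Z.~S.~Wu. Reconciling model multiplicity for downstream decision making. arXiv:2405.19667, 2024. Conference version in \emph{ICLR}, 2025.

\bibitem{eaton} E.~Eaton, S.~Goel, M.~Hussing, M.~Kearns, A.~Roth, S.~B.~Sengupta and J.~Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

\bibitem{globus} I.~Globus-Harris, V.~Gupta, M.~Kearns and A.~Roth. Model ensembling for constrained optimization. In \emph{FORC}, 2025. arXiv:2405.16752.

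\bibitem{gopalan} P.~Gopalan, L.~Hu, M.~P.~Kim, O.~Reingold and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023. arXiv:2210.08649.

\bibitem{haghighat} P.~Haghighat, H.~Anahideh and C.~Rudin. Resolving predictive multiplicity for the Rashomon set. arXiv:2601.09071, 2026.

\bibitem{hebert} \'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold and G.~N.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{krogh} A.~Krogh and J.~Vedelsby. Neural network ensembles, cross validation, and active learning. In \emph{NIPS}, 1994.

\bibitem{marx} C.~Marx, F.~Calmon and B.~Ustun. Predictive multiplicity in classification. In \emph{ICML}, 2020.

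\bibitem{roth} A.~Roth, A.~Tolbert and S.~Weinstein. Reconciling individual probability forecasts. In \emph{FAccT}, 2023. arXiv:2209.01687.

\bibitem{zhao} S.~Zhao, M.~P.~Kim, R.~Sahoo, T.~Ma and S.~Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. In \emph{NeurIPS}, 2021. arXiv:2107.05719.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:procedure}: The Reconcile Procedure}
\label{app:main}

\begin{lemma}
\label{lem:repair}
Each step of $\Repair(g,f)$ lowers $B(g)$ by at least $\eps^2/d$. Hence Repair halts and does not increase the Brier score.
\end{lemma}

\begin{proof}
We have $\E\langle y,v\rangle=L_\ell(g)-L_\ell(f)>\eps$. Also $\langle g(x),v(x)\rangle\le0$ for every $x$, because $\pi_\ell(g(x))$ is a best response to $g(x)$. Since $\norm{v}_\cD^2\le d$, the new Brier score is at most
\[
\Big\lVert y-g-\frac{\eps}{d}v\Big\rVert_\cD^2
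=B(g)-\frac{2\eps}{d}\,\E\langle y-g,v\rangle+\frac{\eps^2}{d^2}\norm{v}_\cD^2
\le B(g)-\frac{\eps^2}{d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At each time-step, the parallelogram law, the choice of $i$ and the loop condition give
\[
B\Big(\frac{g_1+g_2}{2}\Big)=\frac{B(g_1)+B(g_2)}{2}-\frac{\norm{g_1-g_2}_\cD^2}{4}\le B(g_i)-\gamma .
\]
By Lemma~\ref{lem:repair}, Repair keeps this gain. So after $T_i$ updates of model $i$ we have $0\le B(g_i)\le B(f_i)-T_i\gamma$. This proves halting and items 1 and 2.

If $T_i=0$, then $g_i=f_i$. Otherwise $g_i$ is an output of $\Repair(\cdot,f_i)$, whose stopping rule gives $L_\ell(g_i)-L_\ell(f_i)\le\eps\le T_i\eps$ for all $\ell\in\cL$. This is item~3.

By \eqref{eq:margin} and Cauchy--Schwarz, every disagreement event lies in $\{x:\norm{g_1(x)-g_2(x)}_2^2>\alpha^2/d\}$. When the algorithm stops, Markov's inequality bounds the mass of this set by
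\[
\frac{d}{\alpha^2}\norm{g_1-g_2}_\cD^2<\frac{4d\gamma}{\alpha^2}=\eta .
\]
This is item~4.
\end{proof}

\section{Proofs of Section~\ref{sec:redcal}: Guarantees for ReDCal}
\label{app:redcal}

Apart from the use of Repair, the computations in this appendix are those of \cite[Appendix~B]{du} in condensed form.

\begin{proof}[Proof of Theorem~\ref{thm:redcal}]
If $\phi=\E[y-g(x)\mid F]$, then $\norm{y-g-\phi\one_F}_\cD^2=B(g)-\mu(F)\norm{\phi}_2^2$. So a patch lowers the Brier score by at least $\mu(F)\norm{\phi}_2^2$.

In (R1), put $w=\ell_{a_2}-\ell_{a_1}$. Averaging \eqref{eq:margin} over $E$ gives $\langle\phi_2-\phi_1,w\rangle>\alpha$. The chosen $i$ therefore has $\sqrt d\,\norm{\phi_i}_2\ge|\langle\phi_i,w\rangle|>\alpha/2$, and since $\mu(E)\ge\eta$ the patch gains at least $\gamma$. In (R2), each patch has $\mu(F)\norm{\phi}_2>\beta$ and so gains more than $\beta^2$. Thus (R2), like Repair, halts without increasing the Brier score.

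In every version of the algorithm we get $0\le B(g_i)\le B(f_i)-T_i\gamma$, which proves halting and items 1 and 2. Item~4 is the stopping rule of ReDCal. In case (a), item~3 follows from the stopping rule of Repair, as in Appendix~\ref{app:main}.

It remains to prove item~3 in case (b) when $\cL=\{\ell\}$. Suppose that a time-step changes model $i$ from $g$ to $h$. Then $h=g$ outside $E$. As $\ell$ is the loss that defines $E$, the model $g$ plays $a_i$ throughout $E$. On $F_a=\{x\in E:\pi_\ell(h(x))=a\}$ we have $\langle h(x),\ell_a-\ell_{a_i}\rangle\le0$. Hence, by the stopping rule of (R2),
\[
L_\ell(h)-L_\ell(g)=\sum_a\big\langle\E[y\one_{F_a}],\ell_a-\ell_{a_i}\big\rangle
\le\sum_a\big\langle\E[(y-h)\one_{F_a}],\ell_a-\ell_{a_i}\big\rangle\le K\beta\sqrt d .
\]
Summing over the $T_i$ time-steps gives item~3.
\end{proof}

\section{Proofs of Section~\ref{sec:sample}: Finite Sample Analysis}
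\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Apply Appendix~\ref{app:main} to the empirical distribution. The sum of the two empirical Brier scores starts at no more than $2d$, and each averaging or repair step lowers it by at least $\min\{\gamma,\eps^2/d\}$. So there are at most $N$ steps.

Given the earlier steps, an averaging step is determined by the index $i$, and a repair step by the loss $\ell$. After padding with a blank symbol, a run is a word of length $N$ over $|\cL|+3$ symbols. The input and output pairs therefore belong to a family of at most $(|\cL|+3)^N$ pairs that does not depend on the sample.

For each pair in this family, consider its two Brier scores, its $2|\cL|$ decision losses and its squared distance. Each is the mean of a $[0,d]$-valued random variable. By Hoeffding's inequality \cite{hoeffding}, each differs from its empirical value by more than $\tau$ with probability at most $2e^{-2n\tau^2/d^2}$. By a union bound and the choice of $n$, with probability at least $1-\delta$ all of them are within $\tau$ of their empirical values. Assume that this holds.

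If $T_i=0$, then $g_i=f_i$ and the first two claims are immediate. If $T_i\ge1$, the empirical guarantees give
\[
B(g_i)\le B(f_i)-T_i\gamma+2\tau\le B(f_i)-T_i\gamma/2,\qquad L_\ell(g_i)-L_\ell(f_i)\le\eps+2\tau\le2\eps .
\]
Finally, $\norm{g_1-g_2}_\cD^2<4\gamma+\tau<8\gamma$, so Markov's inequality, used as in Appendix~\ref{app:main}, gives $\mu(E_{\ell,a_1,a_2})<2\eta$.
\end{proof}

\end{document}
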